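# Weight Collapse Sustains Itself: Bistability in the Training of the VR-IWAE Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VR-IWAE bound interpolates between the IWAE bound ($\alpha=0$) and the ELBO ($\alpha=1$). Its importance weights collapse when the variational distribution is far from the posterior, and training is expected to undo this collapse. We ask whether it does. For $\alpha\in(0,1)$, we prove that stochastic gradient ascent in high dimension $d$ can have two stable states, even when the bound is strongly concave and the variational family contains the posterior. In one state the weights are even. In the other they have collapsed, and the resulting gradient noise maintains the collapse. Both states last for a time exponential in $d$. With $N$ samples and step size $\kappa/d$, we find two sharp thresholds for large $N$: training escapes collapse when $\kappa<c_\alpha\log N$, and stays out of it when $\kappa<C_\alpha N$. These results extend to smooth mean-field families and, up to constants, to strongly log-concave location families. We also find the optimal escape time over all step-size schedules, and show that the collapsed state can survive doubly-reparameterized gradients.

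## 1 Introduction

Variational inference replaces an intractable marginal log-likelihood by a lower bound, which is maximized by stochastic gradient ascent. The Evidence Lower Bound (ELBO) can be tightened by averaging $N$ importance weights, as in the Importance Weighted Auto-Encoder (IWAE) of Burda et al. (2016). Raising the weights to a power $1-\alpha$, following Li and Turner (2016), gives the VR-IWAE bound of Daudel et al. (2023).

Daudel et al. identify two regimes for this bound. When $N$ is large enough and $\alpha\in(0,1)$, the signal-to-noise ratio (SNR) of the reparameterized gradient grows like $\sqrt N$. When the variational distribution is far from the posterior, one weight dominates and the bound barely improves on the ELBO. They suggest that training can lead from the second regime to the first. Daudel and Roueff (2024) support this view by showing that the gradient points in a sound direction even under collapse.

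Those analyses take the parameter value as given. During training there is a feedback: collapse makes the gradient noisy, noise keeps the iterates away from the optimum, and distance from the optimum causes collapse. This raises the question we study: *can weight collapse sustain itself?* We show that it can, and we determine when.

- Section 2 recalls the bound and its gradient estimators.
- Section 3 treats the Gaussian example of Daudel et al. We find where training settles (Theorem 1) and locate the step sizes for which the answer depends on the initialization (Theorem 2). At equal cost and step size, the ELBO ends up tighter than every other VR-IWAE bound (Corollary 1).
- Section 4 removes the assumption of log-normal weights (Theorem 3).
- Section 5 examines remedies. The best step-size schedule needs order $d/\log N$ iterations, against $d/N$ for the ELBO (Theorem 4). Doubly-reparameterized gradients leave both states in place when the model is also learned (Theorem 5). An initial phase with $\alpha=1$ avoids the collapsed state.
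- Section 6 discusses earlier work.

## 2 Background

Let $p_\theta(x,z)$ be a model with latent variable $z\in\mathbb R^d$, let $q_\phi(z|x)$ be a variational density, and set $w_{\theta,\phi}(z)=p_\theta(x,z)/q_\phi(z|x)$. Throughout, $\alpha\in[0,1]$, $\beta=1-\alpha$ and $N\ge2$. The VR-IWAE bound is

$$\ell_N^{(\alpha)}(\theta,\phi;x)=\frac1\beta\,\mathbb E\log\Big(\frac1N\sum_{j=1}^Nw_{\theta,\phi}(Z_j)^\beta\Big),\qquad Z_j\overset{\text{i.i.d.}}\sim q_\phi(\cdot|x),$$

with the ELBO as the case $\alpha=1$. The variational gap is $\Delta=\ell_N^{(\alpha)}-\log p_\theta(x)$.

Suppose that $Z=f(\varepsilon,\phi)$, where the law of $\varepsilon$ is fixed. Draw $M$ independent batches of $N$ samples $Z_{b,j}=f(\varepsilon_{b,j},\phi)$. The reparameterized gradient estimator is

$$g=\frac1M\sum_{b=1}^M\sum_{j=1}^NW_{b,j}\,\nabla_\phi\log w_{\theta,\phi}(f(\varepsilon_{b,j},\phi)),\qquad W_{b,j}=\frac{w_{\theta,\phi}(Z_{b,j})^\beta}{\sum_lw_{\theta,\phi}(Z_{b,l})^\beta}.$$

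The doubly-reparameterized estimator differentiates only through the sample and replaces $W_{b,j}$ by $\alpha W_{b,j}+\beta W_{b,j}^2$. Both are unbiased (Tucker et al., 2019; Daudel et al., 2023), and their cost does not depend on $\alpha$.

Until Section 5, $\theta$ is fixed, the family contains the posterior, and training uses fresh samples at each step:

$$\phi_{k+1}=\phi_k+\eta g_k,\qquad \eta=\frac{\kappa M}{\operatorname{tr}\mathcal F}.\tag{1}$$

Here $\mathcal F$ is the Fisher information of $q_\phi$ at the optimum, whose trace is of order $d$. We let $d\to\infty$ with $(N,M,\alpha,\kappa)$ fixed, and afterwards study large $N$.

To measure collapse, define for $v\in\mathbb R^N$ and $s\ge0$

$$\Pi(v)=\frac{\sum_je^{2v_j}}{(\sum_je^{v_j})^2},\qquad Q_N(s)=\mathbb E\,\Pi(\sqrt s\,S),\quad S\sim\mathcal N(0,I_N).$$

Thus $\Pi$ is the sum of the squared normalized weights. It equals $1/N$ for even weights and is close to $1$ exactly when one weight dominates.

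## 3 Training the VR-IWAE bound with log-normal weights

Consider Example 3 of Daudel et al. (2023), in which $p_\theta(z|x)=\mathcal N(z;\theta,I_d)$ and $q_\phi(z|x)=\mathcal N(z;\phi,I_d)$. Here $\operatorname{tr}\mathcal F=d$. Set $m=\phi-\theta$ and $r=|m|^2$, which is twice the Kullback–Leibler (KL) divergence between the two densities.

### 3.1 Behavior of the iterates when $d$ goes to infinity

Write

$$Q(r)=Q_N(\beta^2r),\qquad H(r)=\alpha+\beta Q(r),\qquad K(r)=\frac{2rH(r)}{Q(r)},$$

so that $1/N\le Q\le H\le1$. The log-weights equal $-\langle m,\varepsilon_{b,j}\rangle$ up to a constant, and $g=-M^{-1}\sum W_{b,j}(m+\varepsilon_{b,j})$. Gaussian integration by parts gives $\mathbb E(W_{b,j}\varepsilon_{b,j})=-\beta m\,\mathbb E[W_{b,j}(1-W_{b,j})]$. Hence

$$\mathbb Eg=-H(r)\,m,\qquad \Delta(r)=-\frac12\int_0^rH(u)\,du.\tag{2}$$

Since $H$ is nondecreasing (Lemma 1), the bound is strongly concave in $\phi$. The noise, however, contributes to the drift of $r_k$. For bounded $r_k$, Appendix B shows that

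$$\eta^{-1}\mathbb E(r_{k+1}-r_k\mid\phi_k)=-2r_kH(r_k)+\kappa Q(r_k)+o(1)=Q(r_k)\,[\kappa-K(r_k)]+o(1).$$

Let $r_{\rm w}(\kappa)$ and $r_{\rm c}(\kappa)$ be the smallest and largest solutions of $K(r)=\kappa$. They exist and lie in $[\kappa/(2N),\kappa/2]$, because $K$ is continuous and $2r\le K(r)\le2Nr$. We use the following terms.

- The value $\kappa>0$ is *regular* if it is not the value of $K$ at a local extremum. This excludes at most countably many values.
- A deterministic initialization is a *cold start* if $r_0\to\infty$ and $r_0=O(d)$. It is a *warm start* if $\limsup_d r_0\le\kappa/(2N)$.
- The sequence $(r_k)$ *settles in* $[a,a']$ if, for every $\delta>0$, there is $c>0$ such that
$$\mathbb P\big(a-\delta\le r_k\le a'+\delta\ \text{ for all }\ d\log^2d\le k\le e^{cd}\big)\to1\qquad(d\to\infty).$$
When $a=a'$, we say that it settles at $a$.

The initialization $r_0=d$ used in the experiments of Daudel et al. is a cold start.

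**Theorem 1 (Where training settles).** *Let $\kappa$ be regular. Then $(r_k)$ settles at $r_{\rm w}(\kappa)$ from a warm start and at $r_{\rm c}(\kappa)$ from a cold start.*

The proof is in Appendix B. At the endpoints of the family, $K$ is linear and the initialization is forgotten. The ELBO settles at $\kappa/(2N)$, and the IWAE bound settles at $\kappa/2$ for every $N$. Between these endpoints, $K$ need not be monotone.

### 3.2 Behavior of the two states when $N$ goes to infinity

We first describe $Q_N$.

**Lemma 1.** *The following assertions hold.*

1. *$Q_N$ is continuous and nondecreasing, $Q_N(0)=1/N$, and $Q_N(s)\le8e^s/N$.*
2. *$Ne^{-s}Q_N(s)\to1$ uniformly on bounded sets. Moreover, $Ne^{-s}Q_N(s)\ge1-o(1)$ uniformly for $s\le\frac15\log N$.*
3. *$Q_N(2t^{-2}\log N)\to(1-t)_+$ uniformly in $t>0$.*

For $\alpha\in(0,1)$, define

$$c_\alpha=\frac4{\beta^2}\min_{0<t<1}\frac{1-\beta t}{t^2(1-t)},\qquad C_\alpha=\frac{2\alpha}{e\beta^2}.$$

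The minimum is attained at $t_\alpha=4/\big(4-\alpha+\sqrt{\alpha(8+\alpha)}\big)<1$.

**Theorem 2 (Two sharp thresholds).** *Fix $\alpha\in(0,1)$. Let $N\to\infty$, with $\kappa>0$ depending on $N$.*

1. *Cold start.*
   - *If $\limsup\kappa/\log N<c_\alpha$, then $Q(r_{\rm c})\sim1/N$ and $r_{\rm c}\sim\kappa/(2\alpha N)$.*
   - *If $\liminf\kappa/\log N>c_\alpha$, then $\liminf Q(r_{\rm c})\ge1-t_\alpha$ and $r_{\rm c}$ is of order $\kappa$. If moreover $\kappa/\log N\to\infty$, then $Q(r_{\rm c})\to1$ and $r_{\rm c}\sim\kappa/2$.*
2. *Warm start.*
   - *If $\limsup\kappa/N<C_\alpha$, then $\limsup NQ(r_{\rm w})\le e$. If moreover $\kappa=o(N)$, then $Q(r_{\rm w})\sim1/N$ and $r_{\rm w}\sim\kappa/(2\alpha N)$.*
   - *If $\liminf\kappa/N>C_\alpha$, then $Q(r_{\rm w})\to1$ and $r_{\rm w}\sim\kappa/2$.*

Lemma 1 and Theorem 2 are proved in Appendix A.

### 3.3 Interpreting Theorems 1 and 2

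Staying out of collapse requires $N$ to be linear in $\kappa$, whereas getting out of it requires $N$ to be exponential in $\kappa$.

In the window $\log N\ll\kappa\ll N$, two runs with identical hyperparameters reach KL divergences that differ by a factor asymptotic to $\alpha N$. The warm run benefits from all $N$ samples. The cold run does no better, to first order, than training with $N=1$, and it stays collapsed for exponentially many iterations.

Training also changes how the bounds compare. At a common parameter value the ELBO is the loosest of them, but at their respective equilibria it is the tightest.

**Corollary 1.** *For $\alpha\in[0,1]$, every solution of $K(r)=\kappa$ satisfies $|\Delta(r)|\ge\kappa/(4N)$, with equality if and only if $\alpha=1$. If $\alpha<1$ is fixed, $N\to\infty$ and $\kappa/\log N\to\infty$, then $|\Delta(r_{\rm c})|\sim\kappa/4$.*

The proof is in Appendix A.3. In the collapsed state, the VR-IWAE bound is therefore about $N$ times looser than an ELBO trained with the same samples and step size.

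## 4 Beyond log-normal weights

We extend Theorem 1 in two directions. The first allows general smooth mean-field families.

**(A1)** We have $q_\phi(z|x)=\prod_{i=1}^dq(z_i;\phi_i)$ with $\phi_i\in\mathbb R^D$, and $p_\theta(z|x)=\prod_{i=1}^dq(z_i;0)$. The densities $q(\cdot;u)$ have a common support and do not depend on $d$. They are reparameterized by $f(\varepsilon,u)$, with independent noise in each coordinate. The function
$$\xi(\varepsilon,u)=\log q(f(\varepsilon,u);0)-\log q(f(\varepsilon,u);u)$$
is $C^3$ in $u$ on a fixed ball around $0$. On this ball, its derivatives of orders one to three are bounded by a variable $\Xi(\varepsilon)$ with $\mathbb Ee^{t\Xi}<\infty$ for some $t>0$. The Fisher information $\mathbb E[\nabla\xi(\varepsilon,0)\nabla\xi(\varepsilon,0)^\top]$ is $I_D$.

The last condition fixes a linear choice of coordinates. For example, (A1) holds for Gaussians with learned mean $u_1$ and standard deviation $e^{u_2/\sqrt2}$, with $\Xi=C(1+\varepsilon^2)$.

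The second direction allows dependent coordinates and log-weights that need not be close to normal.

**(A2)** We have $p_\theta(z|x)=e^{-V(z-\theta)}$, $q_\phi(z|x)=e^{-V(z-\phi)}$ and $f(\varepsilon,\phi)=\phi+\varepsilon$. The function $V$ is $C^2$ and satisfies $I_d\preceq\nabla^2V\preceq LI_d$, with $L$ independent of $d$.

**Theorem 3.**

1. *Assume (A1), let $\kappa$ be regular, and suppose that $\max_i|\phi_{0,i}|\to0$. Then the conclusion of Theorem 1 holds for $r_k=|\phi_k|^2$.*
2. *Assume (A2), and let $\kappa/L^2$ and $L^2\kappa$ be regular. Then $r_k=|\phi_k-\theta|^2$ settles in*
$$\big[L\,r_\star(\kappa/L^2),\ L^{-2}r_\star(L^2\kappa)\big],$$
*where $\star={\rm w}$ for a warm start and $\star={\rm c}$ for a cold start.*

The proof is in Appendix B. It also shows that $\mathbb E\sum_jW_{1,j}^2$ is close to $Q(r)$ under (A1), and lies between $Q(r/L)$ and $Q(L^2r)$ under (A2).

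Under (A1), the constants $c_\alpha$ and $C_\alpha$ are thus independent of the model. Under (A2), in the window $\log N\ll\kappa\ll N$, the cold interval is asymptotic to $[\kappa/(2L),\kappa/2]$ and has collapsed weights. The warm interval is smaller by a factor $\alpha N$ and has even weights.

## 5 Avoiding the collapsed state

### 5.1 Step-size schedules

By Theorem 2, a small enough step size ends the collapse. We now compute the cost of doing so optimally.

Return to the Gaussian example, and let the step size $\eta_k\ge0$ be any function of the past, chosen before the samples of step $k$ are drawn. It may use the true value of $r_k$. Fix $\rho>0$ and let $\tau=\inf\{k:r_k\le\rho\}$.

**Theorem 4 (Optimal escape time).** *From a cold start,*

$$\lim_{d\to\infty}\frac Md\inf_{(\eta_k)}\mathbb E\tau=J_N:=\int_\rho^\infty\frac{Q(r)}{r^2H(r)^2}\,dr.$$

*As $N\to\infty$,*

$$J_N\sim\begin{cases}\dfrac1{\rho N}&\text{if }\alpha=1,\\[2mm]\dfrac1{\log N}\Big(\dfrac{1+\alpha}{1-\alpha}\log\dfrac1\alpha-2\Big)&\text{if }0<\alpha<1,\\[2mm]N\displaystyle\int_\rho^\infty r^{-2}e^{-r}\,dr&\text{if }\alpha=0.\end{cases}$$

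The proof is in Appendix C.1. For $\alpha\in(0,1)$, the $\sqrt N$ growth of the SNR suggests a speed-up linear in $N$, but no schedule obtains more than $\log N$. The leading term does not depend on $\rho$, because almost all the time is spent leaving collapse.

### 5.2 Doubly-reparameterized gradients

In the Gaussian example, the doubly-reparameterized estimator is a negative multiple of $m$, so it has no collapsed state when $\theta$ is fixed. However, this estimator does not change the gradient in $\theta$, whose noise can maintain the collapse by itself.

Consider the linear Gaussian model of Rainforth et al. (2018) with one observation, and give $q_\phi$ the correct variance. After an affine change of variables,

$$\log p_\theta(x,z)=-\tfrac12|\theta|^2-\tfrac12|z-\theta|^2+\text{const},\qquad q_\phi=\mathcal N(\phi,I_d).$$

We update $\theta$ with its usual estimator and $\phi$ with the doubly-reparameterized one, both with step size $\eta=\kappa M/d$. With $g$ as in Section 3 and $\hat y=M^{-1}\sum W_{b,j}^2$, this reads

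$$\theta_{k+1}=\theta_k-\eta(\theta_k+g_k),\qquad\phi_{k+1}=\phi_k-\eta(\alpha+\beta\hat y_k)m_k.\tag{3}$$

Let $\Sigma_k$ be the $2\times2$ Gram matrix of $(\theta_k,m_k)$, and set

$$\Sigma(h)=\frac1{2+4h}\begin{pmatrix}1+h&-1\\-1&1\end{pmatrix},\qquad\Sigma_{\rm c}=\kappa\,\Sigma(1),\qquad\Sigma_{\rm w}=\frac\kappa N\,\Sigma(\alpha).$$

**Theorem 5.** *Fix $\alpha\in(0,1)$, and let $\kappa$ depend on $N$ with $\kappa/\log N\to\infty$ and $\kappa/N\to0$. For every $\delta>0$ there is $\delta'>0$ such that the following holds for each sufficiently large $N$ and each $\star\in\{{\rm w},{\rm c}\}$. If $\|\Sigma_0-\Sigma_\star\|\le\delta'\|\Sigma_\star\|$, then for some $c>0$,*

$$\mathbb P\big(\|\Sigma_k-\Sigma_\star\|\le\delta\|\Sigma_\star\|\ \text{ for all }k\le e^{cd}\big)\to1\qquad(d\to\infty).$$

The proof is in Appendix C.2. The log-likelihood falls short of its maximum by $|\theta|^2/2$. This is about $\kappa/6$ in the collapsed state and of order $\kappa/N$ in the other, so the collapse also harms the learned model.

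### 5.3 Starting with the ELBO

In the Gaussian example, run (1) with $\alpha=1$ for $\lceil d\log^2d\rceil$ steps from a cold start. By Theorem 1, $r$ then tends to $\kappa/(2N)$ in probability, which provides a warm start for every $\alpha$.

The constant $c$ in the proof of Theorem 1 does not depend on the particular warm start. Switching to the desired $\alpha$ therefore leads to $r_{\rm w}(\kappa)$ for regular $\kappa$, with no reduction of the step size.

## 6 Related work

**Importance weighted variational inference.** The closest works are Daudel et al. (2023) and Daudel and Roueff (2024). Building on Rainforth et al. (2018) and on the theory of weight collapse (Bengtsson et al., 2008), they analyze the gap and the SNR in each regime. Our results agree with theirs on the mean gradient, and determine when the stochastic iterates actually pass between the regimes. Geffner and Domke (2021) and Dhaka et al. (2021) document the difficulty of alpha-divergence minimization in high dimension. Andrade (2026) adapts the Rényi order to the effective sample size in order to control the SNR, a device related to Section 5.3. To our knowledge, the coexistence of two states, its thresholds and the optimal escape time are new.

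**Stochastic gradients in high dimension.** The scaling (1) and the resulting noise term in the drift go back to Saad and Solla (1995). Ben Arous et al. (2022) prove general limit theorems over $O(1/\eta)$ steps and observe that this term can create fixed points. That state-dependent noise can create stable states is a classical idea (Horsthemke and Lefever, 1984). The contrast between $\log N$ and $N$ in Theorem 4 parallels the contrast between selection and recombination in evolution strategies (Beyer, 2001).

**Proof techniques.** Lemma 1(3) is a known property of the random energy model (Derrida, 1981; Bovier, 2006). Lemma 3 is a version of the drift argument of Hajek (1982). The concave potential in Appendix C.1 comes from variable drift analysis (Johannsen, 2010). Theorem 3 uses Lindeberg's replacement method and the contraction theorem of Caffarelli (2000).

## 7 Conclusion

For intermediate values of $\alpha$, weight collapse can be a stable outcome of training. It can persist although the objective is strongly concave, the gradients are unbiased and the family contains the posterior.

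Our analysis is theoretical, takes $d\to\infty$ before $N\to\infty$, and concerns plain stochastic gradient ascent. Theorem 5 establishes both states but does not describe their basins of attraction. Misspecified families, where Corollary 1 need not hold, and adaptive optimizers are natural next cases.

## Appendix A. Deferred proofs of Sections 3.2 and 3.3

### A.1 Proof of Lemma 1

We begin with a comparison that is used again in Appendix B.

**Lemma 2.** *If the coordinates can be ordered so that $v$ and $u$ are both nondecreasing, then $\Pi(v+u)\ge\Pi(v)$.*

*Proof.* Let $W_j\propto e^{v_j+tu_j}$ be normalized weights. For $t\ge0$,
$$\frac{d}{dt}\Pi(v+tu)=\sum_{j,l}W_jW_l(W_j-W_l)(u_j-u_l)\ge0.\qquad\square$$

*Assertion 1.* Lemma 2 gives monotonicity, and dominated convergence gives continuity. Let $w_j=e^{\sqrt sS_j-s/2}$, and let $\mu_1,\mu_2$ be the empirical means of $w_j$ and $w_j^2$. Then $N\Pi=\mu_2/\mu_1^2$. By Chebyshev's inequality,
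$$Q_N(s)\le\mathbb P(\mu_1<1/2)+4\,\mathbb E\mu_2/N\le8e^s/N.$$

*Assertion 2.* The variables $\mu_1$ and $e^{-s}\mu_2$ have mean $1$ and variance at most $e^{4s}/N$. So $Ne^{-s}\Pi\to1$ in probability, uniformly for $s\le\frac15\log N$. This gives the lower bound. For bounded $s$ we also have uniform integrability, since the Cauchy–Schwarz and Jensen inequalities give $\mathbb E(N\Pi)^2\le(\mathbb Ew_1^8\,\mathbb Ew_1^{-8})^{1/2}$.

*Assertion 3.* The free energy of the random energy model satisfies (Bovier, 2006, Chapter 9)

$$F_N(v):=\frac1{\log N}\,\mathbb E\log\sum_{j=1}^Ne^{v\sqrt{2\log N}S_j}\longrightarrow\begin{cases}1+v^2,&0\le v\le1,\\2v,&v\ge1.\end{cases}$$

The usual statement is for $N$ a power of two. It extends to all $N$ because $\mathbb E\log\sum_{j\le N}e^{bS_j}$ is nondecreasing in $N$ and in $b\ge0$.

The functions $F_N$ are convex and their limit is differentiable, so $F_N'(v)\to2\min(v,1)$ for $v>0$. Integration by parts gives $F_N'(v)=2v[1-Q_N(2v^2\log N)]$. Taking $t=1/v$ proves pointwise convergence. It is uniform because the functions are monotone with values in $[0,1]$ and the limit decreases continuously from $1$ to $0$. $\square$

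### A.2 Proof of Theorem 2

In the variable $s=\beta^2r$, we have $K=2\beta^{-2}s\,[\beta+\alpha/Q_N(s)]$. Every solution of $K(r)=\kappa$ satisfies

$$r=\frac{\kappa\,Q(r)}{2H(r)}.\tag{4}$$

It therefore suffices to prove the claims about $Q$.

*Cold start.* Fix $s_0>0$. On $[s_0,\frac15\log N]$, Lemma 1(1) gives $K\ge cN^{4/5}$ with $c>0$ independent of $N$. For larger $s$, write $s=2t^{-2}\log N$ with $t\le\sqrt{10}$. By Lemma 1(3),

$$\frac K{\log N}=\frac4{\beta^2t^2}\Big(\beta+\frac\alpha{(1-t)_++o(1)}\Big),$$

where the $o(1)$ is uniform. Hence $\inf_{s\ge s_0}K/\log N\to c_\alpha$, and $K/\log N\to c_\alpha$ at $t=t_\alpha$.

If $\limsup\kappa/\log N<c_\alpha$, then eventually $\beta^2r_{\rm c}<s_0$. Since $s_0$ is arbitrary, $r_{\rm c}\to0$, and Lemma 1(2) gives $Q(r_{\rm c})\sim1/N$.

If $\liminf\kappa/\log N>c_\alpha$, then eventually $K<\kappa$ at $t=t_\alpha$. So $\beta^2r_{\rm c}>2t_\alpha^{-2}\log N$ and $\liminf Q(r_{\rm c})\ge1-t_\alpha$. By (4), $r_{\rm c}$ is of order $\kappa$. If $\kappa/\log N\to\infty$, Lemma 1(3) then gives $Q(r_{\rm c})\to1$.

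*Warm start.* At $s=1$, Lemma 1(2) gives $K\sim C_\alpha N$. If $\limsup\kappa/N<C_\alpha$, then eventually $\beta^2r_{\rm w}<1$, so $NQ(r_{\rm w})\le e+o(1)$. If $\kappa=o(N)$, then (4) gives $r_{\rm w}\to0$ and thus $Q(r_{\rm w})\sim1/N$.

Now fix $A>0$. For $s\le\frac15\log N$, Lemma 1(2) and $se^{-s}\le1/e$ give $K\le(C_\alpha+o(1))N$. For $\frac15\log N\le s\le A\log N$, monotonicity gives $Q_N(s)\ge\frac12N^{-4/5}$, so $K=o(N)$. If $\liminf\kappa/N>C_\alpha$, it follows that $r_{\rm w}/\log N\to\infty$, and so $Q(r_{\rm w})\to1$. $\square$

### A.3 Proof of Corollary 1

Both $H$ and $Q/H$ are nondecreasing. By (2) and (4),
$$|\Delta(r)|\ge\frac{rH(0)}2=\frac{\kappa H(0)}4\,\frac{Q(r)}{H(r)}\ge\frac\kappa{4N}.$$
There is equality for $\alpha=1$. For $\alpha<1$ the first inequality is strict, since $Q(u)>1/N$ when $u>0$.

In the stated limit, $r_{\rm c}\sim\kappa/2$ and $H(ur_{\rm c})\to1$ for every $u\in(0,1]$. Dominated convergence in (2) finishes the proof. $\square$

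## Appendix B. Deferred proofs of Theorems 1 and 3

Theorem 1 is the case $L=1$ of Theorem 3(2). From now on, constants may depend on $N,M,\alpha,\kappa$ and the constants in (A1) or (A2), but not on $d$. We write $\mathbb E_k$ for expectation given the first $k$ steps, and $\|X\|_{\psi_1}=\inf\{C>0:\mathbb E_ke^{|X|/C}\le2\}$.

### B.1 From drift to confinement

**Lemma 3.** *Let $(Z_k)$ be adapted, let $\sigma$ be a stopping time, and let $a<a'$ and $c_0,C_0>0$. Suppose that on $\{k<\sigma\}$:*

- *if $Z_k\in[a,a']$, then $\mathbb E_k(Z_{k+1}-Z_k)\le-c_0\eta$ and $\|Z_{k+1}-Z_k\|_{\psi_1}\le C_0\eta$;*
- *if $Z_k<a$, then $\|(Z_{k+1}-a)_+\|_{\psi_1}\le C_0\eta$.*

*Then, with $\lambda=\min\{1/C_0,\ c_0/(2C_0^2)\}$,*
$$\mathbb P\big(Z_k\le a\text{ and }Z_l>a'\text{ for some }k\le l\le n\wedge\sigma\big)\le(1+2n)\,e^{-\lambda(a'-a)/\eta}.$$

*Proof.* Let $U_k=e^{\lambda(Z_k-a)/\eta}$. Comparing power series gives $e^{\lambda y}\le1+\lambda y+\lambda^2C_0^2e^{|y|/C_0}$. So $\mathbb E_kU_{k+1}\le U_k$ in the first case, and $\mathbb E_kU_{k+1}\le2$ in the second.

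Start at the first time $Z_k\le a$, when $U_k\le1$. Stop at the first later time $Z_k>a'$, or at $n\wedge\sigma$. The stopped value of $U$ has expectation at most $1+2n$, and Markov's inequality concludes. $\square$

For $L\ge1$, define
$$K_-(r)=L^{-2}K(L^2r)=2r\Big(\beta+\frac\alpha{Q(L^2r)}\Big),\qquad K_+(r)=L^2K(r/L)=2Lr\Big(\beta+\frac\alpha{Q(r/L)}\Big).$$

**Proposition 1.** *Let $\eta$ be of order $1/d$, let $(r_k)$ be nonnegative and adapted, and set $Y_k=(r_{k+1}-r_k)/\eta$. Suppose that for all $R,\gamma>0$ there are $C,c>0$ and stopping times $\sigma$ with $\mathbb P(\sigma\le e^{cd})\to0$ such that, for large $d$, on $\{k<\sigma\}$:*

- **(D1)** $\|Y_k\|_{\psi_1}\le C(1+r_k)$;
- **(D2)** $\mathbb E_kY_k\le\kappa+1-r_k/N$;
- **(D3)** *if $r_k\le R$, then for some $y\in[1/N,1]$,*
$$y[\kappa-K_+(r_k)]-\gamma\le\mathbb E_kY_k\le y[\kappa-K_-(r_k)]+\gamma.$$

*If $\kappa/L^2$ and $L^2\kappa$ are regular, then the conclusion of Theorem 3(2) holds for $(r_k)$.*

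*Proof.* Let $n=\lfloor d\log^2d\rfloor$ and $a>0$. We establish four facts, each holding with probability tending to one. In each we take $R$ large, and $\gamma$ and $c$ small.

(a) *If $K_-(a)>\kappa$ and $a'>a$, the process does not pass from $[0,a]$ to $(a',\infty)$ before time $e^{cd}$.* Decrease $a'$ so that $K_->\kappa$ on $[a,a']$, and apply Lemma 3 using (D1) and (D3).

(b) *If $K_+(a)<\kappa$ and $0<a'<a$, the process does not pass from $[a,\infty)$ to $[0,a')$ before time $e^{cd}$.* Increase $a'$ so that $K_+<\kappa$ on $[a',a]$, and apply Lemma 3 to $-r_k$. Its second hypothesis follows from (D1), because for $r_k>a$,
$$(a-r_{k+1})_+\le(1+a)\,\frac{|r_{k+1}-r_k|}{1+r_k}.$$

(c) *If $K_->\kappa$ on $[a,\infty)$, the process enters $[0,a]$ by time $n$.* Let $T$ be the entrance time. Conditions (D2) and (D3) give $\mathbb E_kY_k\le-c_1r_k$ for $r_k\ge a$, with $c_1>0$. Hence $a\,\mathbb P(T\wedge\sigma>n)\le(1-c_1\eta)^nr_0\to0$, since $r_0=O(d)$.

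(d) *If $K_+<\kappa$ on $[0,a]$, the process enters $[a,\infty)$ by time $n$.* Assume $r_0<a$, and let $T$ be the minimum of the entrance time, $\sigma$ and $n$. Before $T$ we have $\mathbb E_kY_k\ge c_1>0$. Bounding the overshoot by the Euclidean norm of the increments gives
$$c_1\eta\,\mathbb ET\le\mathbb Er_T\le a+\eta\Big(\mathbb E\sum_{k<T}Y_k^2\Big)^{1/2}\le a+C\eta\sqrt n.$$
So $\mathbb P(T=n)\to0$.

Let $\underline r=Lr_\star(\kappa/L^2)$ and $\bar r=L^{-2}r_\star(L^2\kappa)$.

For a cold start, these are the largest solutions of $K_+=\kappa$ and $K_-=\kappa$. Facts (c) and (a) with $a=\bar r+\delta/2$ give the upper bound. By regularity, $\underline r$ is not a local minimum of $K_+$, and $K_+>\kappa$ to its right. So some $a\in(\underline r-\delta,\underline r)$ has $K_+(a)<\kappa$. Since $r_0\ge a$ for large $d$, fact (b) gives the lower bound.

For a warm start, they are the smallest solutions. Facts (d) and (b), with $a$ slightly below $\underline r$, give the lower bound. By regularity, some $a\in(\bar r,\bar r+\delta)$ has $K_-(a)>\kappa$. Since $\bar r\ge\kappa/(2N)$, we have $r_0\le a$ for large $d$, and fact (a) gives the upper bound. $\square$

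### B.2 Proof of Theorem 3(1)

We check the hypotheses of Proposition 1 with $L=1$ and $\eta=\kappa M/(Dd)$. For small $\zeta>0$, let $\sigma$ be the first time that $\max_i|\phi_{k,i}|>\zeta$. The implied constants below do not depend on $\zeta$.

Modify the chain by skipping every step at which one of the $MNd$ sampled values of $\Xi$ exceeds $d$. Such a step has exponentially small probability. The two chains therefore agree up to time $e^{cd}$ with probability tending to one. By Cauchy–Schwarz, the modification changes the expectations below by exponentially small amounts.

Fix $\phi$ with $\max_i|\phi_i|\le\zeta$, and let $y=\mathbb E\sum_jW_{1,j}^2$. Note that $\xi(\varepsilon,0)=0$. Differentiating $\mathbb Ee^{\xi(\varepsilon,u)}=1$ at $u=0$ gives $\mathbb E\nabla\xi(\varepsilon,0)=0$ and $\mathbb E\nabla^2\xi(\varepsilon,0)=-I_D$.

*Moments of the gradient.* Fix a coordinate $i$, and regard $\phi_i=u$ as a variable. One batch contributes $G(u)=\sum_jW_j\nabla\xi_j$, where $\xi_j=\xi(\varepsilon_{j,i},u)$, and
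$$\nabla_uW_j=\beta W_j\Big(\nabla\xi_j-\sum_lW_l\nabla\xi_l\Big).$$
By (A1), $\mathbb EG(u)$ has bounded second derivatives, while $y$ and $\mathbb E|G(u)|^2$ are Lipschitz in $u$. These bounds are uniform in the other coordinates.

At $u=0$, the weights are independent of $(\varepsilon_{j,i})_j$. Writing $y_0$ for the value of $y$ there, we get
$$\mathbb EG(0)=0,\qquad\nabla\,\mathbb EG(0)=[-1+\beta(1-y_0)]I_D,\qquad\mathbb E|G(0)|^2=Dy_0.$$
Taylor's theorem and averaging over batches now give, for the $i$th block of $g$,

$$\mathbb Eg_i=-(\alpha+\beta y)\phi_i+O(|\phi_i|^2),\qquad\mathbb E|g_i|^2=Dy/M+O(|\phi_i|).\tag{5}$$

Since $Y=2\langle\phi,g\rangle+\eta|g|^2$, it follows that

$$\mathbb EY=\kappa y-2r(\alpha+\beta y)+O(\zeta(1+r))+o(1).\tag{6}$$

This implies (D2) for small $\zeta$.

*The value of $y$.* The function $\Pi$ has bounded derivatives of orders one to three and is invariant under a common shift of its arguments. The centered variable $\xi(\varepsilon,\phi_i)-\mathbb E\xi(\varepsilon,\phi_i)$ has variance $|\phi_i|^2+O(|\phi_i|^3)$ and third absolute moment $O(|\phi_i|^3)$.

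Replace these variables one at a time by independent $\mathcal N(0,|\phi_i|^2)$ variables. By Taylor's theorem, each replacement changes $\mathbb E\Pi$ by $O(|\phi_i|^3)$. Hence $y=Q(r)+O(\zeta r)$. With (6), this gives (D3) once $\zeta$ is small in terms of $R$ and $\gamma$.

*Tails.* The variable $\langle\phi,g\rangle$ is a convex combination of $MN$ copies of $\sum_i\langle\phi_i,\nabla\xi(\varepsilon_i,\phi_i)\rangle$. The terms of this sum are independent, with means $O(|\phi_i|^2)$ and $\psi_1$ norms $O(|\phi_i|)$. Bernstein's inequality gives $\|\langle\phi,g\rangle\|_{\psi_1}\le C(r+\sqrt r)$.

For the modified chain, $|g|^2\le\sum\Xi^2\mathbf 1_{\{\Xi\le d\}}$, where the sum has $MNd$ independent terms. For small $t>0$,
$$\mathbb Ee^{t|g|^2/d}\le\Big(1+\frac td\,\mathbb E[\Xi^2e^{t\Xi}]\Big)^{MNd}\le2.$$
This proves (D1).

*The stopping time.* Apply Lemma 3 to $Z_k=|\phi_{k,i}|^2$ with $a=\zeta^2/2$ and $a'=\zeta^2$. Before $\sigma$, the increments are at most $C\eta|g_i|$ in absolute value, because $|g_i|\le d$. Also $\|g_i\|_{\psi_1}\le C$. By (5), the drift on $[a,a']$ is at most
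$$\eta\big(-\zeta^2/N+C\zeta^3+o(1)\big)\le-\eta\zeta^2/(2N).$$
We have $Z_0\le a$ for large $d$. A union bound over $i$ gives $\mathbb P(\sigma\le e^{cd})\to0$ for some $c>0$. $\square$

### B.3 Proof of Theorem 3(2)

We use the following form of Caffarelli's theorem (Caffarelli, 2000; Chewi and Pooladian, 2023). Let $e^{-U}$ and $e^{-V}$ be probability densities on $\mathbb R^d$ with $\nabla^2U\preceq aI_d$ and $\nabla^2V\succeq bI_d$, where $a,b>0$. Then the optimal transport map from the first to the second is $\sqrt{a/b}$-Lipschitz.

In particular, $\varepsilon\sim e^{-V}$ is a $1$-Lipschitz image of a standard Gaussian vector. It therefore satisfies Gaussian concentration and the Poincaré inequality with constant $1$.

Up to a constant, the log-weight is $X=V(\varepsilon)-V(\varepsilon+m)$. Let $y=\mathbb E\sum_jW_{1,j}^2$.

**Lemma 4.** *Under (A2), $Q(r/L)\le y\le Q(L^2r)$.*

*Proof.* Assume $m\ne0$ and put $u=m/|m|$. The function $X$ is $L|m|$-Lipschitz, and its derivative in direction $u$ is at most $-|m|$. Its law is thus continuous with full support. Let $\Phi$ be the standard normal distribution function and set $h(v)=\Phi^{-1}(\mathbb P(X\le v))$. The Gaussian isoperimetric inequality gives
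$$h(v+L|m|t)\ge h(v)+t,\qquad t\ge0.$$

For a reverse bound, condition on the component of $\varepsilon$ orthogonal to $u$. The negative log-density of $s=\langle u,\varepsilon\rangle$ then has second derivative at most $L$. So the increasing map from its law to $\mathcal N(0,1)$ is $\sqrt L$-Lipschitz.

The event $\{X\le v\}$ has the form $\{s\ge s_0\}$, and $\{X\le v+|m|t\}\subset\{s\ge s_0-t\}$. If the first event has conditional probability $\pi$, the second therefore has conditional probability at most $\Phi(\Phi^{-1}(\pi)+\sqrt Lt)$. This is concave in $\pi$, since its derivative $\exp(-\sqrt Lt\,\Phi^{-1}(\pi)-Lt^2/2)$ is nonincreasing. Jensen's inequality gives
$$h(v+|m|t)\le h(v)+\sqrt Lt.$$

Thus $X=h^{-1}(S)$ with $S$ standard normal, and the difference quotients of $h^{-1}$ lie in $[|m|/\sqrt L,\ L|m|]$. Two applications of Lemma 2 finish the proof. $\square$

We now check (D1)–(D3) with $\sigma=\infty$. Here $g=-M^{-1}\sum W_{b,j}\nabla V(\varepsilon_{b,j}+m)$. Integration by parts gives $\mathbb E\nabla V(\varepsilon)=0$ and $\mathcal F=\mathbb E\nabla^2V(\varepsilon)$, so $I_d\preceq\mathcal F\preceq LI_d$.

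*Mean of the gradient.* Within one batch, let $\Lambda_j=\nabla V(\varepsilon_j+m)-\nabla V(\varepsilon_j)$. Then $|\Lambda_j|\le L\sqrt r$ and $r\le\langle m,\Lambda_j\rangle\le Lr$. Integration by parts gives $\mathbb E[W_j\nabla V(\varepsilon_j)]=-\beta\,\mathbb E[W_j(1-W_j)\Lambda_j]$. We recover the doubly-reparameterized identity $\mathbb Eg=-\mathbb E\sum_j(\alpha W_j+\beta W_j^2)\Lambda_j$, and hence

$$r(\alpha+\beta y)\le-\langle m,\mathbb Eg\rangle\le Lr(\alpha+\beta y).\tag{7}$$

*Second moment.* The Poincaré inequality gives $\operatorname{Var}|\nabla V(\varepsilon)|^2\le4L^3d$. For independent $\varepsilon,\varepsilon'$, we have $\mathbb E\langle\nabla V(\varepsilon),\nabla V(\varepsilon')\rangle^2=\operatorname{tr}\mathcal F^2\le L^2d$. So the Gram matrix of the $MN$ vectors $\nabla V(\varepsilon_{b,j})$ differs from $(\operatorname{tr}\mathcal F)I_{MN}$ by $O(\sqrt d)$ in $L^2$. Since the weights are bounded,
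$$\mathbb E\Big|\frac1M\sum W_{b,j}\nabla V(\varepsilon_{b,j})\Big|^2=\frac{y\operatorname{tr}\mathcal F}M+O(\sqrt d).$$
The vector inside the norm is within $L\sqrt r$ of $-g$. Therefore

$$\eta\,\mathbb E|g|^2=\kappa y+O\big((1+r)/\sqrt d\big).\tag{8}$$

As $Y=2\langle m,g\rangle+\eta|g|^2$, conditions (D2) and (D3) follow from (7), (8) and Lemma 4.

*Tails.* We have
$$|Y|\le2Lr+2\max_{b,j}|\langle m,\nabla V(\varepsilon_{b,j})\rangle|+2\eta L^2r+2\eta\max_{b,j}|\nabla V(\varepsilon_{b,j})|^2.$$
By Gaussian concentration, $\|\langle m,\nabla V(\varepsilon)\rangle\|_{\psi_1}\le C\sqrt r$ and $\big\||\nabla V(\varepsilon)|^2\big\|_{\psi_1}\le Cd$. This gives (D1), and Proposition 1 applies. $\square$

## Appendix C. Deferred proofs of Section 5

### C.1 Proof of Theorem 4

The weights depend only on the components of the noise along $m$. Splitting $g$ accordingly, a step of size $\eta$ from $r>0$ leads to

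$$r'=(\sqrt r-\eta A)^2+\eta^2B,\qquad A=\sqrt r-\frac1M\sum W_{b,j}S_{b,j},\qquad B=\frac{\hat y\,\chi^2_{d-1}}M.$$

Here the $S_{b,j}$ are independent standard normals, $W_{b,j}\propto e^{\beta\sqrt rS_{b,j}}$, and $\chi^2_{d-1}$ is independent of them. We have $\mathbb EA=\sqrt rH(r)$, $\mathbb E\hat y=Q(r)$ and $\hat y\ge1/N$.

Let $\omega_*(r)=Q(r)/(rH(r))^2$, and note that $\omega_*(r)\le N/r^2$. For a continuous, compactly supported $\omega\ge0$, put
$$\Psi(r)=\int_0^r\omega,\qquad \Gamma=\frac dM\,[\Psi(r')-\Psi(r)].$$
Consider a sequence with $d\to\infty$ along which $r$ and $\eta d/M$ have finite limits, denoted by $r\ge\rho$ and $\kappa$. Then $\Gamma$ converges in distribution to $\omega(r)(-2\kappa\sqrt rA+\kappa^2\hat y)$. The mean of this limit is

$$\omega(r)\,[-2\kappa rH(r)+\kappa^2Q(r)]\ge-\omega(r)/\omega_*(r),\tag{9}$$

with equality at $\kappa=rH(r)/Q(r)$.

*Lower bound.* Take $\omega\le\omega_*$ supported in $(\rho,\infty)$. Minimizing $r'$ over $\eta$ gives $1/r'\le1/r+A^2/(rB)$. Consequently, for all $r>\rho$ and $\eta\ge0$,

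$$-\Gamma\le\frac{Nd}M\,\frac{A^2}{rB}\le\frac{N^2d}{\chi^2_{d-1}}\Big(2+\frac2\rho\max_{b,j}S_{b,j}^2\Big).$$

The right-hand side is bounded in $L^2$ for large $d$, so the negative parts of $\Gamma$ are uniformly integrable.

We claim that $\mathbb E\Gamma\ge-1-o(1)$ uniformly in $r>\rho$ and $\eta\ge0$. It suffices to consider sequences along which $r$ and $\eta d/M$ converge in $[0,\infty]$.

- If both limits are finite, the claim follows from (9) and Fatou's lemma.
- If $r\to\infty$, then $1/r'\to0$ in probability, so $\mathbb P(\Gamma=0)\to1$.
- If $r$ is bounded and $\eta d\to\infty$, then $\eta B\to\infty$ in probability. Since $r'-r\ge\eta(\eta B-2\sqrt rA)$, we get $\mathbb P(\Gamma\ge0)\to1$.

This proves the claim. We have $\Psi(r_\tau)=0$, and $\Psi(r_0)=\int\omega$ for large $d$. For every schedule with $\mathbb E\tau<\infty$, optional stopping gives $(1+o(1))\frac Md\mathbb E\tau\ge\int\omega$. Letting $\omega$ increase to $\omega_*$ on $(\rho,\infty)$ proves the lower bound.

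*Upper bound.* Choose $\eta=rH(r)/\mathbb E|g|^2$, where $\mathbb E|g|^2=\mathbb EA^2+(d-1)Q(r)/M$. Then $\mathbb Er'\le r-h(r)$ for the increasing function $h(r)=r^2/(C(r+d))$, with $C$ a suitable constant.

Fix $R>\max(1,\rho)$ and set $\Theta(r)=\int_0^rdu/h(u\vee R)$. This function is increasing and concave. So $\mathbb E\Theta(r')-\Theta(r)$ is always nonpositive, and it is at most $-1$ for $r\ge R$. Also $\Theta(r_0)\le C(1+2d/R+\log r_0)$.

Now take $\omega\ge\omega_*$ on $[\rho,R]$. On bounded subsets of $[\rho,\infty)$, we have $\eta d/M\to rH(r)/Q(r)$ uniformly, and $\Gamma$ is bounded in $L^2$. By the equality case of (9), $\mathbb E\Gamma\to-\omega/\omega_*$ uniformly on such sets. To the right of the support of $\omega$, we have $\Gamma\le0$.

The nonnegative function $\frac dM\Psi+\Theta$ therefore has drift at most $-1+o(1)$, uniformly in $r>\rho$. Optional stopping gives
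$$\limsup_{d\to\infty}\frac Md\,\mathbb E\tau\le\int\omega+\frac{2CM}R.$$
Let $\omega$ decrease to $\omega_*\mathbf 1_{[\rho,R]}$, and then let $R\to\infty$.

*Large $N$.* For $\alpha=1$ we have $Q=1/N$ and $H=1$. For $\alpha=0$ we have $\omega_*/N=1/(r^2NQ_N(r))\le r^{-2}$, so Lemma 1(2) and dominated convergence apply.

Let $0<\alpha<1$, so that $H\ge\alpha$. By Lemma 1(1), the range $\beta^2r\le\frac15\log N$ contributes $O(N^{-4/5})$ to $J_N$. In the remaining range, substitute $\beta^2r=2t^{-2}\log N$ with $0<t<\sqrt{10}$. Lemma 1(3) gives

$$J_N\log N\to\beta^2\int_0^1\frac{t(1-t)}{(1-\beta t)^2}\,dt=\frac{1+\alpha}{1-\alpha}\log\frac1\alpha-2.\qquad\square$$

### C.2 Proof of Theorem 5

Let $v=(1,-1)^\top$ and
$$A_h=\begin{pmatrix}-1&h\\1&-2h\end{pmatrix},\qquad\mathcal A_hE=A_hE+EA_h^\top.$$
Fix $N$. By (2), (3) and (8), uniformly over bounded $\Sigma_k$,

$$\eta^{-1}\mathbb E_k(\Sigma_{k+1}-\Sigma_k)=\mathcal A_{H(r_k)}\Sigma_k+\kappa Q(r_k)\,vv^\top+o(1)\qquad(d\to\infty).$$

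On such sets, $\langle\theta_k,g_k\rangle$, $\langle m_k,g_k\rangle$ and $\eta|g_k|^2$ have bounded $\psi_1$ norms. Hence so do the entries of $(\Sigma_{k+1}-\Sigma_k)/\eta$.

Take $(h,\nu)=(1,\kappa)$ if $\star={\rm c}$, and $(h,\nu)=(\alpha,\kappa/N)$ if $\star={\rm w}$. Set $E_k=\Sigma_k/\nu-\Sigma(h)$. Direct multiplication shows that $\mathcal A_h\Sigma(h)+vv^\top=0$.

The matrix $A_h$ has negative trace and determinant $h>0$, so all eigenvalues of $\mathcal A_h$ have negative real part. By Lyapunov's theorem, there are an inner product on symmetric matrices and a constant $\gamma>0$ such that $\langle E,\mathcal A_hE\rangle\le-\gamma|E|^2$. Both depend only on $h$.

Fix a small $a>0$. When $|E_k|\le2a$, the ratio $r_k/\nu$ is bounded above and away from zero. Lemma 1 then gives $H(r_k)\to h$ and $\kappa Q(r_k)/\nu\to1$ uniformly as $N\to\infty$. Taking $N$ large and then $d$ large, we obtain on this set
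$$\big|\eta^{-1}\mathbb E_k(E_{k+1}-E_k)-\mathcal A_hE_k\big|\le\gamma a/4.$$

For $E\neq0$ we have $|E+E'|\le|E|+(2\langle E,E'\rangle+|E'|^2)/(2|E|)$. So $Z_k=|E_k|$ has drift at most $-\gamma a\eta/2$ on $[a,2a]$ for large $d$. Its increments have $\psi_1$ norm $O(\eta)$ whenever $Z_k\le2a$.

By Lemma 3, if $Z_0\le a$, then $Z_k\le2a$ for all $k\le e^{cd}$ with probability tending to one. Since $a$ is arbitrarily small and all norms on symmetric $2\times2$ matrices are equivalent, the theorem follows. $\square$
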